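# Convergence of Bregmanized Operator Splitting by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Zhang, Burger, Bresson and Osher for Bregmanized operator splitting. When a seminorm on $\mathbb R^n$, such as nonlocal TV with fixed weight, is minimized under a consistent constraint $Au=f$ with step $0<\delta<1/\|A^TA\|$, the iterates are bounded and accumulate only at solutions. The proof uses neither a Lagrange multiplier nor a subgradient inequality.

## 1 Introduction

In deconvolution and compressive sensing, an image $u\in\mathbb R^n$ must be recovered from data $f\in\mathbb R^m$ that depend on it through an $m\times n$ matrix $A$. The data rarely determine the image, so a regularization functional $J$ is used to choose among the candidates:

$$\min_u J(u)\quad\text{s.t.}\quad Au=f. \tag{1}$$

For textured images, Zhang, Burger, Bresson and Osher [15] take the nonlocal total variation

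$$J(u)=|\nabla_w u|_1=\sum_i\Big(\sum_j w_{ij}(u_j-u_i)^2\Big)^{1/2},\qquad w_{ij}\ge0 .$$

With the weight $w$ fixed, this functional is a seminorm, and we use nothing else about it.

To solve (1), they introduce Bregmanized operator splitting (BOS). Their main result, Theorem 2 of [15], says that for fixed weight, a solvable problem and $0<\delta<1/\|A^TA\|$, subsequences of the iterates converge to solutions. Its known proofs measure the iterates against a saddle point of the Lagrangian.

In this paper we prove that theorem under the same assumptions, without duality. Evaluating the BOS subproblem at the new iterate and at a solution gives an energy inequality. One term of this inequality has no sign. Its partial sums are controlled by the triangle inequality, because the Bregman variable records exactly how far the sum of the iterates is from satisfying the summed constraint.

Section 2 recalls the algorithms and the earlier proofs. Section 3 gives the new proof, followed by the preconditioned algorithm and two complements on which the main proof does not depend. Section 4 compares the arguments.

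## 2 Bregman Iteration and Operator Splitting

### 2.1 The Two Algorithms

Bregman iteration [13] solves a sequence of penalized problems and adds the residual back to the data after each one. BOS replaces each penalized problem by a single forward-backward step. Fix $\mu,\delta>0$ and arbitrary $u^0\in\mathbb R^n$, $f^0\in\mathbb R^m$, and let $\|\cdot\|$ be the Euclidean norm.

**Algorithm I (BOS):**

$$\begin{cases}
v^{k+1}=u^k-\delta A^T(Au^k-f^k),\\[2pt]
u^{k+1}=\arg\min_u\big(\mu J(u)+\frac1{2\delta}\|u-v^{k+1}\|^2\big),\\[2pt]
f^{k+1}=f^k+f-Au^{k+1}.
\end{cases} \tag{2}$$

**Algorithm II (preconditioned BOS)** has the same last two lines, and its first line is

$$v^{k+1}=u^k-\big(A^TA+\tfrac1\delta I\big)^{-1}A^T(Au^k-f^k). \tag{3}$$

For both algorithms we write $s^{k+1}=(v^{k+1}-u^{k+1})/(\mu\delta)$. This is the subgradient of $J$ at $u^{k+1}$ that appears in [15].

### 2.2 Earlier Convergence Proofs

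The proofs in [15, 16] subtract the optimality system of (1) from that of the subproblem and apply the monotonicity of $\partial J$. The shortest route we know identifies the iteration with a proximal point method for the saddle point operator in a suitable metric. This goes back to Rockafellar's proximal method of multipliers [14]. He and Yuan [8] used it for the primal-dual method of Chambolle and Pock [2], of which (2) is an instance with dual variable $Au^k-f^k$. O'Connor and Vandenberghe [12] reduce that method to Douglas–Rachford splitting. Each of these arguments starts from a Lagrange multiplier.

The closest work is that of Malitsky [11], continued with Luke [10]. He eliminates the dual variable in favour of the running average of the iterates, applies convexity to this average, and identifies accumulation points by a primal inequality. We share these ideas. For the iterates themselves, his Theorem 1(ii) still uses a multiplier to bound the objective from below. Without a multiplier, his Theorem 1(iii) treats only the averages and requires a bounded solution set.

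The individual tools below are classical:

- Lemma 1 is the three-point property of a proximal step [4].
- The function $G_k$ is a surrogate functional in the sense of [6], and underlies the inexact Uzawa interpretation in [15].
- Inequality (6) is the usual primal-dual gap estimate [3] taken at the zero multiplier, although we obtain it without forming a gap.
- Restoring feasibility at a cost proportional to the residual is the principle of exact penalization [5].

Our contribution is to combine them into a short proof in which duality plays no part.

## 3 Convergence Analysis

Throughout, $f$ lies in the range of $A$, as it must for (1) to have a solution. If $J$ is a seminorm, a solution then exists: $J$ is a norm on $\mathbb R^n/\{J=0\}$, and the feasible set maps onto a closed affine subspace of this finite-dimensional space.

We write $\|x\|_L^2=\langle Lx,x\rangle$ for a symmetric matrix $L$. The pseudo-inverse of $A$ is $A^+$, so $AA^+g=g$ for every $g$ in the range of $A$.

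**Lemma 1.** *Let $h:\mathbb R^n\to\mathbb R$ be convex, and let $x$ minimize $G=h+\frac1\delta\|\cdot-v\|^2$. Then $G(x)+\frac1\delta\|u-x\|^2\le G(u)$ for all $u$.*

**Proof:** For $0<t<1$,
$$G(x)\le G\big((1-t)x+tu\big)\le(1-t)G(x)+tG(u)-\tfrac{t(1-t)}{\delta}\|u-x\|^2 .$$
Subtract $(1-t)G(x)$, divide by $t$, and let $t\to0$. □

**Theorem 2.** *Let $J$ be a seminorm on $\mathbb R^n$, let $f$ be in the range of $A$, and let $\mu,\delta>0$ with $\delta\|A^TA\|<1$. Then the sequence $(u^k,s^k,f^k)$ of Algorithm I is bounded, and every accumulation point of $(u^k)$ solves (1). Hence every subsequence has a further subsequence along which the triple converges and $u^k$ tends to a solution.*

**Proof:** Let $\bar u$ solve (1). The matrix $L=\frac1\delta I-A^TA$ is positive definite. Set

$$E_k=\|u^k-\bar u\|_L^2+\|f^k-f\|^2,\qquad D_k=\|u^{k+1}-u^k\|_L^2+\|f^{k+1}-f^k\|^2 .$$

*Step 1: one function at two points.* Let

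$$G_k(u)=2\mu J(u)+\|Au-f^k\|^2+\|u-u^k\|_L^2 . \tag{4}$$

Since $A^TA+L=\frac1\delta I$ and $A^Tf^k+Lu^k=\frac1\delta v^{k+1}$, this function equals $2\mu J(u)+\frac1\delta\|u-v^{k+1}\|^2$ up to a constant. So $u^{k+1}$ minimizes it, and Lemma 1 gives

$$G_k(u^{k+1})+\tfrac1\delta\|u^{k+1}-\bar u\|^2\le G_k(\bar u). \tag{5}$$

Using $A\bar u=f$ and the last line of (2), we read off the three terms:

$$\begin{aligned}
G_k(u^{k+1})&=2\mu J(u^{k+1})+\|f^{k+1}-f\|^2+\|u^{k+1}-u^k\|_L^2,\\
\tfrac1\delta\|u^{k+1}-\bar u\|^2&=\|u^{k+1}-\bar u\|_L^2+\|f^{k+1}-f^k\|^2,\\
G_k(\bar u)&=2\mu J(\bar u)+E_k .
\end{aligned}$$

Thus (5) says

$$E_{k+1}+D_k+2\mu\big(J(u^{k+1})-J(\bar u)\big)\le E_k . \tag{6}$$

*Step 2: the triangle inequality.* Summing the last line of (2) gives $f^N-f^0=Nf-A(u^1+\dots+u^N)$, a vector in the range of $A$. Therefore

$$\tfrac1N\big(u^1+\dots+u^N+A^+(f^N-f^0)\big)$$

is feasible, and its seminorm is at least $J(\bar u)$. With $c=\max_{\|g\|\le1}J(A^+g)$, the triangle inequality yields

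$$N J(\bar u)\le J(u^1)+\dots+J(u^N)+c\,\|f^N-f^0\| . \tag{7}$$

*Step 3: summation.* Add (6) for $k=0,\dots,N-1$, and insert (7) together with $\|f^N-f^0\|\le\sqrt{E_N}+\sqrt{E_0}$. This gives

$$\big(\sqrt{E_N}-\mu c\big)^2+\sum_{k<N}D_k\le\big(\sqrt{E_0}+\mu c\big)^2 . \tag{8}$$

Hence $(u^k,f^k)$ is bounded, so is $s^k$, and the increments of $(u^k,f^k)$ tend to zero. In particular,

$$Au^{k+1}-f=f^k-f^{k+1}\to0 .$$

Also $E_k-E_{k+1}\to0$, since $E_k$ is a fixed quadratic function of $(u^k,f^k)$. So (6) gives $\limsup_k J(u^k)\le J(\bar u)$. By continuity, every accumulation point of $(u^k)$ is feasible and optimal. □

This completes the proof of the main theorem. The companion result, Theorem 3 of [15], follows with no bound on the step if the constraint is rescaled by the preconditioner of [15, Section 4.1.3].

**Theorem 3.** *Let $J$ be a seminorm on $\mathbb R^n$ and let $f$ be in the range of $A$. For all $\mu,\delta>0$, the conclusions of Theorem 2 hold for Algorithm II.*

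**Proof:** Put $C=(I+\delta AA^T)^{-1/2}$, $B=CA$, $g=Cf$ and $g^k=Cf^k$. Since $(A^TA+\frac1\delta I)^{-1}A^T=\delta A^TC^2$, Algorithm II satisfies

$$v^{k+1}=u^k-\delta B^T(Bu^k-g^k),\qquad g^{k+1}=g^k+g-Bu^{k+1}.$$

This is Algorithm I for the constraint $Bu=g$, which is equivalent to $Au=f$. The eigenvalues of $\delta BB^T$ are $\delta\lambda/(1+\delta\lambda)<1$, where $\lambda$ runs over the eigenvalues of $AA^T$. Theorem 2 therefore applies, and $f^k=C^{-1}g^k$ is bounded. □

### 3.1 Recovering the Multiplier

The iteration itself produces the multiplier that earlier proofs start from. The customary Fejér argument then gives convergence of the whole sequence.

**Corollary 4.** *Under the assumptions of Theorem 2, the whole sequence $(u^k,s^k,f^k)$ converges. Its limit satisfies $Au^*=f$, $s^*\in\partial J(u^*)$ and $\mu s^*=A^T(f^*-f)$.*

**Proof:** Let $(u^k,f^k)\to(u^*,f^*)$ along a subsequence. By Theorem 2, $u^*$ solves (1). Along this subsequence $u^{k+1}\to u^*$, and

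$$\mu s^{k+1}=\tfrac1\delta(u^k-u^{k+1})-A^T(Au^k-f^k)\to A^T(f^*-f). \tag{9}$$

Passing to the limit in the subgradient inequality for $s^{k+1}$ gives

$$\mu\big(J(u)-J(u^*)\big)\ge\langle f^*-f,\,Au-f\rangle\qquad\text{for all }u .$$

Take $u=u^{k+1}$ here and $\bar u=u^*$ in (6). It follows that $E_k-2\langle f^*-f,f^k\rangle$ is nonincreasing. Up to a constant, this quantity equals $\|u^k-u^*\|_L^2+\|f^k-f^*\|^2$. The latter tends to zero along a subsequence, hence along the whole sequence. Now (9) holds along the whole sequence as well. □

### 3.2 Convex Functionals and Longer Steps

The argument adapts to any finite convex functional, and to the range $\delta\|A^TA\|<4/3$. This range is known, and known to be sharp, from He, Ma and Yuan [7]; see also [1, 9]. Splitting off a quarter of $A^TA$, as we do below, follows their idea.

**Proposition 5.** *Let $J:\mathbb R^n\to\mathbb R$ be convex, suppose that (1) has a solution, and let $\mu,\delta>0$ with $\delta\|A^TA\|<4/3$. Then the conclusions of Theorem 2 and Corollary 4 hold for Algorithm I.*

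**Proof:** Step 1 used only the convexity of $J$ and did not use the sign of $L$, so (6) remains valid.

For Step 2, let $\rho=\|f^N-f^0\|$ and $z=\bar u+A^+(f^N-f^0)/\rho$, with $z=\bar u$ if $\rho=0$. The point $(u^1+\dots+u^N+\rho z)/(N+\rho)$ is feasible, so convexity gives

$$(N+\rho)J(\bar u)\le J(u^1)+\dots+J(u^N)+\rho J(z).$$

This implies (7) with $c=\max\{J(y)-J(\bar u):\|y-\bar u\|\le\|A^+\|\}$, which is finite because $J$ is continuous.

For Step 3, the matrix $M=\frac1\delta I-\frac34A^TA$ is positive definite. With $r^k=Au^k-f$, put

$$\tilde E_k=\|u^k-\bar u\|_M^2+\tfrac14\|r^k\|^2+\|f^k-f\|^2,\qquad
\tilde D_k=\|u^{k+1}-u^k\|_M^2+\tfrac14\|r^{k+1}+r^k\|^2 .$$

Then $\tilde E_k=E_k+\frac12\|r^k\|^2$, and the parallelogram law gives $D_k=\tilde D_k+\frac12\|r^{k+1}\|^2-\frac12\|r^k\|^2$. So (6), and hence (8), hold with $\tilde E_k,\tilde D_k$ in place of $E_k,D_k$.

Thus $(u^k,f^k)$ is bounded, $u^{k+1}-u^k\to0$ and $r^{k+1}+r^k\to0$. Since also $r^{k+1}-r^k=A(u^{k+1}-u^k)\to0$, we get $f^k-f^{k+1}=r^{k+1}\to0$. The rest of Step 3 and the proof of Corollary 4 apply with $\tilde E_k$ in place of $E_k$. In the latter, $L$ is replaced by the positive definite matrix $M+\frac14A^TA$. □

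## 4 Discussion

The proximal point route to Theorem 2 is brief if the convergence theorem for that method is quoted. When it is written out, it has the steps on the left below, as does the proof in [15].

| Saddle point proof | Proof of Theorem 2 above |
|---|---|
| Obtain a multiplier from a separation or duality theorem | The triangle inequality (7) |
| Derive subgradient inclusions, subtract them, apply monotonicity, and cancel the primal-dual cross terms | Evaluate $G_k$ at two points; no cross term appears |
| Sum the energy inequality | The same |
| Pass to the limit using closedness of $\partial J$ or continuity of the proximal map, then deduce optimality from the optimality system | Read optimality from (6) |

Beyond linear algebra and compactness, the only fact that the proof of Theorem 2 needs is Lemma 1.

The simplification relies on the setting of [15], in which $J$ is finite and the space is finite-dimensional. These two properties make the constant $c$ in (7) finite. The saddle point proofs also cover extended-valued functionals and monotone operators whenever a saddle point exists, and we make no claim there. As in the convergence analysis of [15], the weight is fixed, and the variants that update it are not covered.
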